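\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Zh}{\widehat Z}
\newcommand{\pp}{\pi_\perp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A two-sided error analysis for randomized low-rank approximation with arbitrary mean and covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the projection of a matrix onto the span of $p$ independent Gaussian vectors with arbitrary means and a common, arbitrary covariance. First, we enclose the expected residual projection, in the semidefinite order, between two explicit matrices. They are given by one formula, evaluated at sample sizes that differ from $p$ by $O((p\log p)^{1/3})$. A shift of $O(\log p)$ suffices if a constant factor is allowed. No constant depends on the dimension, on the covariance, or on the size or rank of the mean. Second, we deduce upper and lower error bounds in the Frobenius and spectral norms. The additive penalty for the mean in the bounds of Diouane, G\"urol, Scotto di Perrotolo and Vasseur disappears: the mean acts as additional covariance. Third, we apply the bounds to a warm-started Randomized Singular Value Decomposition.
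\end{abstract}

\section{Introduction}

Randomized low-rank approximation replaces a matrix $A\in\R^{n\times m}$ by $\pi(Z)A$, where $\pi(Z)$ is the orthogonal projection onto the range of a random matrix $Z\in\R^{n\times p}$. We consider the general Gaussian model
\begin{equation}\label{eq:model}
Z=\Zh+C^{1/2}G,
\end{equation}
where $\Zh$ is deterministic, $C$ is positive semidefinite and $G$ has independent standard Gaussian entries. With $\pp=I_n-\pi(Z)$, the error is $\|\pp A\|_{2,F}$, in the spectral or the Frobenius norm.

For a target rank $k$, write $A=A_k+\underline A_k$, where $A_k=U_k\Sigma_kV_k^T$ is the truncated Singular Value Decomposition (SVD). The singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $[U_k,\underline U_k]$ is orthogonal.

\subsubsection*{Related research}
For $Z=AG$, the classical bounds are those of Halko, Martinsson and Tropp \cite{HMT}. Epperly and Webber \cite{EW} found the sharp worst-case Frobenius constant. Centered sketches with general covariance are treated in \cite{BT,SDGV}. Two-sided estimates for the expected projection of a centered sketch are proved in \cite{DLLM,DR} when $p$ is below the stable rank. Dimension-free results for centered ridge regression appear in \cite{CM}.

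The closest work is that of Diouane, G\"urol, Scotto di Perrotolo and Vasseur \cite[Section 3.2.2]{DGSV}, who allow $\Zh\ne0$. They bound $\E[\|\pp A\|_{2,F}-\|\pp\underline A_k\|_{2,F}]$ by their bound for the centered sketch plus
\begin{equation}\label{eq:old}
\frac{e\sqrt r}{r-p}\,\frac{\|\Zh\|_2}{\sqrt{\lambda_r(C)}}\,\|A_k\|_{2,F},\qquad r=\rank C .
\end{equation}

In random matrix theory, deterministic equivalents for the resolvent of a noncentered Gram matrix are due to Hachem, Loubaton and Najim \cite{HLN}; see \cite{HLNV,Louart,HHB} for bilinear forms, more general columns and local laws. The formula we use is theirs at zero regularization, with shifted equations. To our knowledge, none of these works bounds $\E\pp$ multiplicatively and uniformly in $n$, $\Zh$ and $C$.

\subsubsection*{Motivations}
A mean is introduced in order to exploit prior knowledge. Yet the term \eqref{eq:old} grows with $\Zh$ even when $\Zh$ spans the dominant subspace exactly, and it involves the smallest nonzero eigenvalue of $C$. We want bounds that show how much a given mean helps or hurts, together with lower bounds that certify them.

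\subsubsection*{Contributions}
Our main result, Theorem~\ref{thm:main}, reads
\[
\Big(I_n+\frac{C+\Zh\Zh^T/\theta_-}{\gamma_-/\kappa}\Big)^{-1}\preceq\ \E\pp\ \preceq\Big(I_n+\frac{C+\Zh\Zh^T/\theta_+}{\kappa\gamma_+}\Big)^{-1}.
\]
The pairs $(\theta_\pm,\gamma_\pm)$ solve two scalar equations in which the sample size is $p\mp2\delta$. The explicit factor $\kappa$ is bounded once $\delta$ is of order $\log p$, and equals $1$ once $\delta\ge4(p\log 6p)^{1/3}+9$. The theorem also bounds the spectral error from both sides. Corollary~\ref{cor:k} puts the upper bounds in the form used in \cite{DGSV}, with $C$ replaced by $C+\Zh\Zh^T/\theta_+$ and without the term \eqref{eq:old}. We require $\delta>6$, so the earlier bounds remain the ones to use at very small oversampling.

\subsubsection*{Structure of the manuscript}
Section~\ref{sec:pre} collects elementary facts. Section~\ref{sec:main} contains the deterministic and the stochastic analysis. Section~\ref{sec:rsvd} treats the randomized SVD, Section~\ref{sec:ex} works out an example, and Section~\ref{sec:conc} concludes.

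\section{Preliminaries}\label{sec:pre}

We write $|x|$ for the Euclidean norm, $\lambda_j(\cdot)$ for the $j$th largest eigenvalue and $\preceq$ for the semidefinite order. The letter $g$ denotes a standard Gaussian vector. Empty matrices have determinant $1$ and trace $0$.

\paragraph{Gaussian quadratic forms.}
If $0\preceq B\preceq\beta I$ and $\tr B>2\beta$, then
\begin{equation}\label{eq:inv}
\E\frac1{g^TBg}=\int_0^\infty\det(I+2tB)^{-1/2}dt\le\int_0^\infty(1+2t\beta)^{-\tr B/(2\beta)}dt=\frac1{\tr B-2\beta}.
\end{equation}
For $B\succeq0$ and real $r\ge1$,
\begin{equation}\label{eq:mom}
\big(\E(g^TBg)^r\big)^{1/r}\ge\frac{2r}e\|B\|_2,
\qquad
\big(\E(g^TBg)^r\big)^{1/r}\le\tr B+r\ \text{ if }B\preceq I.
\end{equation}
The first bound follows from $\E|g_1|^{2r}=2^r\Gamma(r+\frac12)/\sqrt\pi$ and the digamma inequality $\psi(r+\frac12)\ge\log r$. For the second, let $d=\tr B$ and $j=\lceil r\rceil$. The cumulants of $g^TBg$ are nonnegative and at most those of $\chi^2_d$. Its $j$th moment is therefore at most $d(d+2)\cdots(d+2j-2)\le(d+j-1)^j$.

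\paragraph{Ridge inequalities.}
Since $[I,S]^T(I+SS^T)^{-1}[I,S]$ is an orthogonal projection,
\begin{equation}\label{eq:ridge}
\|(I+SS^T)^{-1/2}(B_0+SB_1)\|_F^2\le\|B_0\|_F^2+\|B_1\|_F^2 .
\end{equation}
If $K=K'+K''$ with $K',K''\succeq0$, and $\gamma>0$, Weyl's inequalities give
\begin{equation}\label{eq:df}
\tr K(K+\gamma I)^{-1}\le\rank K'+\gamma^{-1}\tr K''.
\end{equation}

\section{Error bounds for the low-rank approximation of a matrix}\label{sec:main}

The proof has three steps. A comparison of determinants bounds two scalar quantities up to a factor $p^{O(1/\delta)}$. A variational argument turns scalar bounds into matrix bounds with the same factor. Iterating this argument then removes the factor.

\subsection{Deterministic analysis}

\subsubsection{The bounding matrices}
For $\theta,\gamma>0$, define
\[
K_\theta=C+\theta^{-1}\Zh\Zh^T,\qquad T(\theta,\gamma)=(I_n+K_\theta/\gamma)^{-1},
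\]
\[
d_1=\tr C(K_\theta+\gamma I_n)^{-1},\qquad d_2=\theta^{-1}\tr\Zh^T(K_\theta+\gamma I_n)^{-1}\Zh .
\]
Thus $d_1$ and $d_2$ are the shares of the covariance and of the mean in $\tr(I_n-T)$. For $0<\delta<p/2$, consider the two systems
\begin{equation}\tag{$S_\pm$}
d_1=\theta\mp\delta,\qquad d_2=p-\theta\mp\delta .
\end{equation}
We write $(\theta_\pm,\gamma_\pm)$ for any solution of $(S_\pm)$, and $s=\rank\Zh$. For $0<\ell<\rank[C,\Zh]$, let $\gamma(\theta,\ell)$ be the unique root of $d_1+d_2=\ell$, and let $\phi(\theta,\ell)$ be the value of $d_2$ there. Both functions are smooth.

\begin{lemma}\label{lem:exist}
If $\rank[C,\Zh]>p\mp2\delta$, then $(S_\pm)$ has a solution. Every solution satisfies $p\mp\delta-s\le\theta_\pm\le p\mp\delta$ and $\tr T(\theta_\pm,\gamma_\pm)=n-p\pm2\delta$.
\end{lemma}
\begin{proof}
The system is equivalent to $\gamma=\gamma(\theta,p\mp2\delta)$ and $\theta+\phi(\theta,p\mp2\delta)=p\mp\delta$. We have $0\le\phi(\theta,\ell)\le\min\{s,\ell\}$. So the left-hand side of the last equation is at most $p\mp\delta$ at $\theta=\delta$, and at least $p\mp\delta$ at $\theta=p\mp\delta$. All the claims follow.
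\end{proof}

The next proposition is used only to measure the distance between our upper and lower bounds.

\begin{proposition}\label{prop:width}
Assume $\rank[C,\Zh]>p+2\delta$ and $p-s>\delta$. Then
\[
\frac{K_{\theta_-}}{\gamma_-}\preceq\omega\,\frac{K_{\theta_+}}{\gamma_+},\qquad
\omega=\frac{p-s+\delta}{p-s-\delta}\cdot\frac{\gamma(\theta_+,p-2\delta)}{\gamma(\theta_+,p+2\delta)}\ge1 .
\]
If $s\le p/2$, $\delta\le p/8$ and $0<\lambda_{\lceil p/8\rceil}(C)\le\Lambda\lambda_{2p}(C)$, then $\omega\le\exp(91\Lambda\delta/p)$.
\end{proposition}
\begin{proof}
Write $T=(I_n+e^xC+e^y\Zh\Zh^T)^{-1}$, so that $\log\theta=x-y$. Put
\[
B_1=e^xT^{1/2}CT^{1/2},\qquad B_2=e^yT^{1/2}\Zh\Zh^TT^{1/2},
\]
and let $\nu_i=\tr TB_i$, $\nu=\nu_1+\nu_2$ and $\nu_{12}=\tr B_1B_2$. As $T+B_1+B_2=I_n$, we have
\[
\partial_xd_1=\nu_1+\nu_{12},\qquad\partial_yd_2=\nu_2+\nu_{12},\qquad\partial_yd_1=\partial_xd_2=-\nu_{12}.
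\]
Hence $\partial_\ell\log\gamma=-1/\nu$, $\partial_\ell\phi=\nu_2/\nu\in[0,1]$, and
\[
-\theta\,\partial_\theta\phi=\nu_{12}+\nu_1\nu_2/\nu\le\tr B_2(I_n-B_2)\le s-\phi .
\]
By the last inequality, $(\theta+\phi(\theta,p)-s)/\theta$ is nondecreasing in $\theta$. By the bound on $\partial_\ell\phi$, its numerator lies in $[p-s-\delta,p-s+\delta]$ at both $\theta_+$ and $\theta_-$. These two numbers therefore differ by a factor at most $\chi=(p-s+\delta)/(p-s-\delta)$. Thus $cK_{\theta_+}\preceq K_{\theta_-}\preceq c\chi K_{\theta_+}$ for some $c\in\{1,1/\chi\}$. The left inequality gives $\gamma_-\ge c\,\gamma(\theta_+,p+2\delta)$, and the right one then gives the first claim.

For the second claim, let $K=K_{\theta_+}$, $\ell\in[3p/4,5p/4]$, $\gamma=\gamma(\theta_+,\ell)$ and $z_j=\lambda_j(K)/(\lambda_j(K)+\gamma)$. Since $\sum z_j=\ell$, we have $z_{2p}\le5/8$, that is, $\lambda_{2p}(K)\le5\gamma/3$. For $j\ge j_0=s+\lceil p/8\rceil$, Weyl's inequalities give $\lambda_j(K)\le\Lambda\lambda_{2p}(K)$, so $1-z_j\ge3/(8\Lambda)$. Also $\sum_{j\ge j_0}z_j\ge p/8$. Hence $\nu=\sum z_j(1-z_j)\ge3p/(64\Lambda)$. Integrating in $\ell$ and using $\log\chi\le16\delta/(3p)$ gives $\log\omega\le272\Lambda\delta/(3p)$.
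\end{proof}

\subsubsection{Regularized models}
We work in a larger class of problems, which is closed under transposition and Schur complements. A \emph{model} is a triple $(P,Q,M)$, where $P\in\R^{n\times n}$ and $Q\in\R^{p\times p}$ are positive definite and $M\in\R^{n\times p}$. The sizes are arbitrary. With $X=M+G$, set
\[
R=(P+XQ^{-1}X^T)^{-1},\quad W=(Q+X^TP^{-1}X)^{-1},\quad D=\frac{\det Q}{\det R}=\frac{\det P}{\det W}.
\]
For $a,b>0$, let $\bar R(a,b)$, $\bar W(a,b)$ and $\bar D(a,b)$ be the same expressions with $(P,Q,X)$ replaced by $(P+bI,Q+aI,M)$. Then $\bar R$ and $-\bar W$ are the diagonal blocks of the inverse of
\[
\bar L(a,b)=\begin{bmatrix}P+bI&M\\M^T&-Q-aI\end{bmatrix},
\]
and $0\preceq b\bar R\preceq I$, $0\preceq a\bar W\preceq I$. Define a potential and two \emph{margins} by
\[
\Psi(a,b)=\log\bar D(a,b)-ab,
\]
\[
m_1=-b\,\partial_b\Psi=ab-b\tr\bar R,\qquad m_2=a\,\partial_a\Psi=a\tr\bar W-ab.
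\]
Fix $N\ge3$. We call $(a,b)$ \emph{$\delta$-admissible} for the model if
\[
m_1\ge\delta,\qquad m_2\ge\delta,\qquad ab\le N,\qquad\rank M\le N.
\]
This forces $\delta\le ab\le p-\delta$.

The \emph{transposed} model $(Q,P,M^T)$, taken with the pair $(b,a)$, has the same $D$ and $\Psi$. It exchanges $R$ with $W$ and $\bar R$ with $\bar W$, and its margins are $-m_2$ and $-m_1$.

The matrix $J=\left[\begin{smallmatrix}P&M\\-M^T&Q\end{smallmatrix}\right]$ has positive definite symmetric part, so its principal minors are positive. Let $J_{\alpha\beta}$ be the principal minor obtained by deleting the index sets $\alpha$ and $\beta$ from the first and second blocks. Then
\begin{equation}\label{eq:poly}
\bar D(a,b)=\det\big(J+\diag(bI,aI)\big)=\sum_{\alpha,\beta}J_{\alpha\beta}\,b^{|\alpha|}a^{|\beta|}.
\end{equation}

\begin{lemma}\label{lem:psi}
Let $(a,b)$ be $\delta$-admissible, with $\delta>0$.
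\begin{enumerate}
\item[(i)] For $t\ge1$, one has $\Psi(ta,b/t)\ge\Psi(a,b)+2\delta\log t$.
\item[(ii)] For $t>0$, there are $a',b'>0$ with $a'b'=t$ and $\Psi(a',b')\le\Psi(a,b)-\delta|t/(ab)-1|$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:poly}, $\Psi(ta,b/t)$ is convex in $\log t$. Its slope at $t=1$ is $m_1+m_2$, which proves (i). By concavity of $\log\det$, the function $\Psi$ is concave in each variable separately. For (ii), use the tangent bound with $(a',b')=(a,t/a)$ if $t\ge ab$, and with $(a',b')=(t/b,b)$ otherwise.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $(a,b)$ be $\delta$-admissible for $(P,Q,M)$.
\begin{enumerate}
\item[(i)] If $H\in\R^{p\times(p-1)}$ has orthonormal columns, then $(a,b)$ is $(\delta-1)$-admissible for $(P,H^TQH,MH)$.
\item[(ii)] Let $f\in\R^n$ be a unit vector and $X^\circ=M+(I-ff^T)G$. Then $(Q+X^{\circ T}P^{-1}X^\circ)^{-1}$ is the matrix $W$ of a model for which $(a,b)$ is $(\delta-1)$-admissible.
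\end{enumerate}
\end{lemma}
\begin{proof}
Primes refer to the new model, and in both cases $\rank M'\le\rank M$. We use the following fact: if two matrices lie between $0$ and $I$ and their difference has rank at most one, then their traces differ by at most one.

(i) For $B\succ0$, the matrix $B^{-1}-H(H^TBH)^{-1}H^T$ has rank one. With $B=Q+aI$, this shows that $\bar R'-\bar R$ has rank at most one. With $B=\bar W^{-1}$, it shows that $H\bar W'H^T-\bar W$ has rank one. So each margin changes by at most one.

(ii) Take $f$ as first basis vector, and partition $P$ and the rows of $M$ accordingly. Block elimination in $P$ gives the claimed representation with
\[
P'=P_{22}-\frac{P_{21}P_{12}}{P_{11}},\qquad Q'=Q+\frac{M_1^TM_1}{P_{11}},\qquad M'=M_2-\frac{P_{21}M_1}{P_{11}}.
\]
The matrix $\bar L'$ is the Schur complement of the first diagonal entry of $\bar L-be_1e_1^T$. Its inverse is thus a principal submatrix of $(\bar L-be_1e_1^T)^{-1}$, which is a rank-one modification of $\bar L^{-1}$. Hence $\bar W'-\bar W$ and $\bar R'-\bar R_{22}$ have rank at most one. Since $\tr\bar R_{22}\le\tr\bar R$, each margin decreases by at most one.
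\end{proof}

\subsection{Stochastic analysis}

\subsubsection{Preparatory lemmas}
The first two lemmas rest on formulas for Gaussian averages of $D$ and $D^{-1/2}$. Formulas of this kind are familiar from the supersymmetry method \cite{Efetov}. We prove the versions we need.

\begin{lemma}\label{lem:det}
If $(a,b)$ is $\delta$-admissible, with $\delta>0$, then $\E D\le(2N/\delta)e^{\Psi(a,b)}$.
\end{lemma}
\begin{proof}
We have $D=\det(J+\widetilde G)$ with $\widetilde G=\left[\begin{smallmatrix}0&G\\-G^T&0\end{smallmatrix}\right]$. Expand this determinant into products of minors of $\widetilde G$ and complementary minors of $J$. The minor of $\widetilde G$ with rows $(\alpha,\beta)$ and columns $(\alpha',\beta')$ is either zero or $\pm\det G_{\alpha,\beta'}\det G_{\alpha',\beta}$. Changing the sign of one row or column of $G$ shows that its mean vanishes unless $\alpha=\alpha'$ and $\beta=\beta'$. A nonzero principal minor has $|\alpha|=|\beta|$ and equals $(\det G_{\alpha,\beta})^2$, whose mean is $|\alpha|!$. Therefore
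\[
\E D=\sum_{|\alpha|=|\beta|}|\alpha|!\,J_{\alpha\beta}=\int_0^\infty e^{-t}\sum_{|\alpha|=|\beta|}J_{\alpha\beta}\,t^{|\alpha|}\,dt .
\]
By \eqref{eq:poly}, the integrand is at most $e^{\Psi(a',b')}$ whenever $a'b'=t$. Apply Lemma~\ref{lem:psi}(ii) and integrate.
\end{proof}

\begin{lemma}\label{lem:shell}
Given $G$, let $u\sim\mathcal N(0,R)$. For measurable $F\ge0$,
\begin{equation}\label{eq:boson}
\E\big[D^{-1/2}F(u)\big]=\int_{\R^n}F(u)\,\rho(u,|u|^2)\,du,
\end{equation}
where
\[
\rho(u,z)=\frac{\exp\big(-\frac12u^T[P+M(Q+zI)^{-1}M^T]u\big)}{(2\pi)^{n/2}\det(Q+zI)^{1/2}} .
\]
Let $\epsilon=1/N$, and suppose that $a'b'\le N$ and $\rank M\le N$. If $a'\le z\le(1+\epsilon)a'$ and $|u|^2\le z$, then
\begin{equation}\label{eq:shell}
\rho(u,z)\le e^{1-\Psi(a',b')/2}\varphi(u),
\end{equation}
where $\varphi$ is the density of $\mathcal N(0,S)$ and
\[
S^{-1}=P+b'I+(1+\epsilon)^{-1}M(Q+a'I)^{-1}M^T.
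\]
\end{lemma}
\begin{proof}
The conditional density of $u$, multiplied by $D^{-1/2}$, equals
\[
(2\pi)^{-n/2}(\det Q)^{-1/2}\exp\big(-\tfrac12u^TPu-\tfrac12(X^Tu)^TQ^{-1}X^Tu\big).
\]
For fixed $u$, we have $X^Tu\sim\mathcal N(M^Tu,|u|^2I)$. Averaging over this vector gives \eqref{eq:boson}.

Next, $Q+a'I\preceq Q+zI\preceq(1+\epsilon)(Q+a'I)$ and $b'|u|^2\le(1+\epsilon)a'b'$. Hence
\[
\rho(u,z)\le e^{(1+\epsilon)a'b'/2}\Big(\frac{\det S}{\det(Q+a'I)}\Big)^{1/2}\varphi(u).
\]
Moreover, $\det S\le(1+\epsilon)^{\rank M}\det\bar R(a',b')$. The coefficient of $\varphi(u)$ is therefore at most $e^{\epsilon(a'b'+\rank M)/2}e^{-\Psi(a',b')/2}$, which proves \eqref{eq:shell}.
\end{proof}

H\"older's inequality combines these two lemmas so that $\Psi$ cancels.

\begin{lemma}\label{lem:scalar}
Let $(a,b)$ be $\delta$-admissible with $\delta\ge3$, and put $\kappa_0=(4N)^{3/(2\delta-2)}$. With $g$ independent of $G$,
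\begin{equation}\label{eq:scalar}
\E\tr R\le\kappa_0a,\qquad\E\frac1{g^TWg}\le\frac{\kappa_0}b .
\end{equation}
If in addition $Q=\lambda I_p$, then $Y=bI+MM^T/(\lambda+a)$ satisfies
\begin{equation}\label{eq:op}
\E\|Y^{1/2}RY^{1/2}\|_2\le\frac{ep}{\delta-1}\,\kappa_0 .
\end{equation}
\end{lemma}
\begin{proof}
Put $r=\delta-1$, $t_j=(1+\epsilon)^j$ and $\Psi=\Psi(a,b)$. Given $G$, let $u\sim\mathcal N(0,R)$ and $w\sim\mathcal N(0,W)$. Let $\xi$ be one of
\[
|u|^2/a,\qquad b/|w|^2,\qquad u^TYu/(2p),
\]
the last only when $Q=\lambda I_p$. We first show that
\begin{equation}\label{eq:weighted}
\E\big[D^{-1/2}\xi^r\mathbf 1_{\xi>1}\big]\le e^2Ne^{-\Psi/2}.
\end{equation}
Let $\varphi_j$ and $S_j$ be the density and covariance in Lemma~\ref{lem:shell} for the pair $(t_ja,b/t_j)$. By Lemma~\ref{lem:psi}(i), the coefficient in \eqref{eq:shell} for this pair is at most $e^{1-\Psi/2}t_j^{-\delta}$. Since $\delta\le N$,
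\begin{equation}\label{eq:sum}
\sum_{j\ge0}t_{j+1}^rt_j^{-\delta}=(1+\epsilon)^\delta N\le eN .
\end{equation}

\emph{First case.} The event $\xi>1$ is covered by the shells $t_ja\le|u|^2\le t_{j+1}a$, $j\ge0$. On the $j$th shell, $\xi\le t_{j+1}$. So \eqref{eq:weighted} follows from \eqref{eq:boson}, \eqref{eq:shell} and \eqref{eq:sum}.

\emph{Second case.} Apply Lemma~\ref{lem:shell} to the transposed model with the pairs $(b/t_j,t_ja)$, $j\ge1$. The shells $b/t_j\le|w|^2\le b/t_{j-1}$ cover the event $\xi>1$ up to a null set, and $\xi\le t_j$ on the $j$th one. This gives the bound $e^{1-\Psi/2}\sum_{j\ge1}t_j^{-1}=eNe^{-\Psi/2}$.

\emph{Third case.} Suppose that $\xi>1$ and $|u|^2<a$. Then $b|u|^2<p$, so $|M^Tu|^2>p(\lambda+a)$. Consequently
\[
\partial_z\log\rho(u,z)=\frac{|M^Tu|^2-p(\lambda+z)}{2(\lambda+z)^2}>0\qquad(0\le z\le a).
\]
On the whole event $\xi>1$ we thus have
\[
\rho(u,|u|^2)\le\rho(u,\max\{a,|u|^2\})\le e^{1-\Psi/2}\sum_{j\ge0}t_j^{-\delta}\varphi_j(u).
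\]
Now $\bar R=(P+Y)^{-1}$, so $S_j\preceq t_{j+1}\bar R$ and $Y^{1/2}\bar RY^{1/2}\preceq I$. The Woodbury identity gives
\[
\tr Y\bar R=b\tr\bar R+p-(\lambda+a)\tr\bar W\le p-m_1-m_2\le p-2\delta .
\]
By \eqref{eq:mom}, $\int\xi^r\varphi_j\le t_{j+1}^r$. Now \eqref{eq:sum} gives \eqref{eq:weighted} again.

In each case, let $V=\E[\xi^r\mathbf 1_{\xi>1}\mid G]$. H\"older's inequality, Lemma~\ref{lem:det} and \eqref{eq:weighted} give
\[
\E V^{2/3}\le(\E D)^{1/3}\big(\E[D^{-1/2}V]\big)^{2/3}\le(2e^4/3)^{1/3}N\le4N-1 .
\]
As $3/(2r)\le1$, Jensen's inequality yields
\[
\E\big[(\E[\xi^r\mid G])^{1/r}\big]\le\E\big[(1+V^{2/3})^{3/(2r)}\big]\le\kappa_0 .
\]
In particular $\E\xi\le\kappa_0$, which is \eqref{eq:scalar} in the first two cases. In the third case, \eqref{eq:mom} gives $(\E[\xi^r\mid G])^{1/r}\ge\frac r{ep}\|Y^{1/2}RY^{1/2}\|_2$. This proves \eqref{eq:op}.
\end{proof}

\subsubsection{Error bounds in expectation}
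For $\delta\ge3$, let $\kappa_N(\delta)$ be the smallest number at least $1$ that can replace $\kappa_0$ in \eqref{eq:scalar} for all models, of all sizes, and all $\delta$-admissible pairs. It is nonincreasing in $\delta$, and
\begin{equation}\label{eq:k0}
\kappa_N(\delta)\le(4N)^{3/(2\delta-2)}.
\end{equation}

The next proposition passes from scalars to matrices. Its proof separates one row direction and one column direction of $G$, as in leave-one-out and Gaussian conditioning arguments; see, e.g., \cite{HLN,Bolthausen}. Here the directions come from the deterministic problem, and the trial vector is chosen so that no remainder is left.

\begin{proposition}\label{prop:cavity}
Let $\delta\ge3$ and $\kappa=\kappa_N(\delta)$, and let $(a,b)$ be $(\delta+3)$-admissible. Then, for every $y\ne0$,
\[
\E R\preceq\bar R(\kappa a,b/\kappa),\qquad\E\frac1{y^TWy}\le\frac1{y^T\bar W(\kappa a,b/\kappa)y}.
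\]
In particular, $\E W\succeq\bar W(\kappa a,b/\kappa)$.
\end{proposition}
\begin{proof}
Put $\alpha=\kappa a$ and $\beta=b/\kappa$. Given $x\in\R^n$ and $y\in\R^p$, let $\bar u,\bar w$ solve
\[
x=(P+\beta I)\bar u+M\bar w,\qquad y=M^T\bar u-(Q+\alpha I)\bar w .
\]
Let $\Phi(w)=(x-Xw)^TP^{-1}(x-Xw)+w^TQw$. We construct a random vector $v$, orthogonal to $\bar w$ and $y$, such that
\begin{equation}\label{eq:trial}
\E\Phi(\bar w+v)\le\bar u^T(P+\beta I)\bar u+\bar w^T(Q+\alpha I)\bar w=x^T\bar u-y^T\bar w .
\end{equation}

For any $v$ orthogonal to $\bar w$ and $y$, we have $\bar u^TMv=\bar w^TQv$. Also $x-X(\bar w+v)=P\bar u+z$ with $z=\beta\bar u-G\bar w-Xv$. Expanding gives
\begin{equation}\label{eq:expand}
\begin{aligned}
\Phi(\bar w+v)={}&\bar u^TP\bar u+\bar w^TQ\bar w+2\beta|\bar u|^2-2\bar u^TG(\bar w+v)\\
&+z^TP^{-1}z+v^TQv .
\end{aligned}
\end{equation}
Let the columns of $H$ be an orthonormal basis of $\{\bar w,y\}^\perp$. The subscript $H$ refers to the model $(P,H^TQH,MH)$, with $G_H=GH$ and $X_H=XH$. The vector $\zeta=G\bar w\sim\mathcal N(0,|\bar w|^2I)$ is independent of $G_H$.

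If $\bar u\ne0$, put
\[
f=\bar u/|\bar u|,\quad g=G_H^Tf,\quad X^\circ=X_H-fg^T,\quad W^\circ=(Q_H+X^{\circ T}P^{-1}X^\circ)^{-1}.
\]
Then $g$ is standard Gaussian and independent of $W^\circ$. Choose $v=H(v_1+v_2)$ with
\[
v_1=\beta|\bar u|\,\frac{W^\circ g}{g^TW^\circ g},\qquad v_2=-W_HX_H^TP^{-1}\zeta .
\]
If $\bar u=0$, take $v_1=0$ and omit the terms with $X^\circ$ or $W^\circ$ below. Since $g^Tv_1=\beta|\bar u|$,
\[
\bar u^TG_Hv_1=\beta|\bar u|^2,\qquad z=-X^\circ v_1-(\zeta+X_Hv_2).
\]
Given $G_H$, the expression \eqref{eq:expand} is thus a quadratic polynomial in $\zeta$. Its constant term is
\[
\bar u^TP\bar u+\bar w^TQ\bar w+v_1^T(W^\circ)^{-1}v_1 .
\]
Its linear term has mean zero. Its quadratic term is
\[
(\zeta+X_Hv_2)^TP^{-1}(\zeta+X_Hv_2)+v_2^TQ_Hv_2=\zeta^TR_H\zeta,
\]
by the Woodbury identity. Hence
\[
\E\Phi(\bar w+v)=\bar u^TP\bar u+\bar w^TQ\bar w+\beta^2|\bar u|^2\,\E\frac1{g^TW^\circ g}+|\bar w|^2\,\E\tr R_H .
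\]
The models defining $R_H$ and $W^\circ$ arise from at most three applications of Lemma~\ref{lem:sub}. So $(a,b)$ is $\delta$-admissible for both, and the two expectations on the right are at most $1/\beta$ and $\alpha$. This proves \eqref{eq:trial}.

For $y=0$, we have $x^TRx=\min\Phi$ and $x^T\bar u=x^T\bar R(\alpha,\beta)x$. This gives the first claim.

For $x=0$, put $c=y^T\bar W(\alpha,\beta)y=-y^T\bar w$. Now $\Phi(w)=w^TW^{-1}w$ and $y^T(\bar w+v)=-c$. The Cauchy--Schwarz inequality gives $\Phi(\bar w+v)\ge c^2/(y^TWy)$, and \eqref{eq:trial} gives the second claim. The last claim follows from Jensen's inequality.
\end{proof}

Taking traces returns scalar bounds that are better than those we started from.

\begin{proposition}\label{prop:one}
If $h=\lceil(N\log(4N)/3)^{1/3}\rceil$, then $\kappa_N(5h+1)=1$.
\end{proposition}
\begin{proof}
Keep the setting of Proposition~\ref{prop:cavity}. Since $\kappa\ge1$, the definitions give $\bar R(\kappa a,b/\kappa)\preceq\kappa\bar R(a,b)$ and $\bar W(\kappa a,b/\kappa)\succeq\bar W(a,b)/\kappa$. Using the margins and \eqref{eq:inv}, we obtain
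\[
\E\tr R\le\kappa a\Big(1-\frac{\delta+3}{ab}\Big),\qquad
\E\frac1{g^TWg}\le\frac\kappa{\tr\bar W(a,b)-2/a}\le\frac\kappa b\cdot\frac{ab}{ab+\delta+1}.
\]
As $ab\le N$, it follows that
\[
\kappa_N(\delta+3)\le\max\Big\{1,\ \frac{\kappa_N(\delta)}{1+(\delta+1)/N}\Big\}.
\]
If $5h+1>N$, there is no $(5h+1)$-admissible pair and the claim is trivial. Otherwise, apply this inequality $h$ times, starting from $\delta=2h+1$. With \eqref{eq:k0} and $\log(1+t)\ge t\log2$ on $[0,1]$, we get
\[
\log\kappa_N(5h+1)\le\max\Big\{0,\ \frac{3\log(4N)}{4h}-\frac{\log2}N\sum_{j=0}^{h-1}(2h+2+3j)\Big\}.
\]
The sum is at least $7h^2/2$. Since $h^3\ge N\log(4N)/3$ and $\frac76\log2>\frac34$, the maximum is zero.
\end{proof}

We can now prove the main result. Recall from Lemma~\ref{lem:exist} that $(S_\pm)$ is solvable as soon as $\rank[C,\Zh]>p\mp2\delta$.

\begin{theorem}[Two-sided bounds for arbitrary mean and covariance]\label{thm:main}
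Let $Z$ be given by \eqref{eq:model}, with any $\Zh\in\R^{n\times p}$ and any $C\succeq0$. Let $6<\delta<p/2$, and set
\[
\delta_*=4(p\log 6p)^{1/3}+9,\qquad
\kappa=\begin{cases}(6p)^{3/(2\delta-8)}&\text{if }\delta<\delta_*,\\1&\text{if }\delta\ge\delta_*.\end{cases}
\]
For solutions of $(S_+)$ and $(S_-)$, put $T_+=T(\theta_+,\kappa\gamma_+)$ and $T_-=T(\theta_-,\gamma_-/\kappa)$. Then
\begin{equation}\label{eq:main}
T_-\preceq\E\pp\preceq T_+\qquad\text{and}\qquad\E\|\pp T_+^{-1/2}\|_2^2\le\frac{6p}\delta .
\end{equation}
Consequently, every deterministic matrix $B$ with $n$ rows satisfies
\begin{align}
\|T_-^{1/2}B\|_F^2&\le\E\|\pp B\|_F^2\le\|T_+^{1/2}B\|_F^2,\label{eq:F}\\
\|T_-^{1/2}B\|_2^2&\le\E\|\pp B\|_2^2\le\frac{6p}\delta\|T_+^{1/2}B\|_2^2 .\label{eq:2}
\end{align}
The upper bounds require only a solution of $(S_+)$, and the lower bounds only a solution of $(S_-)$.
\end{theorem}
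\begin{proof}
Take $N=3p/2$. Let $(\theta,\gamma)$ solve $(S_\pm)$, and put $a=\theta\gamma$ and $b=1/\gamma$. Then $ab=\theta\le N$. For $\eta,\lambda>0$, let $C_\eta=C+\eta I_n$ and $Z_\eta=\Zh+C_\eta^{1/2}G$. The model $(C_\eta^{-1},\lambda I_p,C_\eta^{-1/2}\Zh)$ has
\begin{align*}
C_\eta^{-1/2}RC_\eta^{-1/2}&=(I_n+Z_\eta Z_\eta^T/\lambda)^{-1},\\
C_\eta^{-1/2}\bar R(a,b)C_\eta^{-1/2}&=\big(I_n+bC_\eta+\Zh\Zh^T/(\lambda+a)\big)^{-1}.
\end{align*}
If $\eta\to0$ and then $\lambda\to0$, the first matrix stays between $0$ and $I_n$ and tends to $\pp$.

As $(\eta,\lambda)\to(0,0)$, we have $b\tr\bar R\to d_1$ and, by the Woodbury identity, $a\tr\bar W\to p-d_2$. Both margins therefore tend to $\pm\delta$. Fix $\delta'\in(6,\delta)$ and take $\eta,\lambda$ small. In the case of $(S_+)$, the pair $(a,b)$ is $\delta'$-admissible. In the case of $(S_-)$, the pair $(b,a)$ is $\delta'$-admissible for the transposed model. With $\kappa'=\kappa_N(\delta'-3)$, Proposition~\ref{prop:cavity} gives, respectively,
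\[
\E R\preceq\bar R(\kappa'a,b/\kappa')\qquad\text{and}\qquad\E R\succeq\bar R(a/\kappa',\kappa'b).
\]
By bounded convergence, $T(\theta_-,\gamma_-/\kappa')\preceq\E\pp\preceq T(\theta_+,\kappa'\gamma_+)$.

The matrix $T(\theta,\gamma)$ is nondecreasing in $\gamma$. If $\delta<\delta_*$, use \eqref{eq:k0} and let $\delta'\to\delta$. If $\delta\ge\delta_*$, the integer $h$ of Proposition~\ref{prop:one} satisfies
\[
5h+4\le5\big(\tfrac12p\log 6p\big)^{1/3}+9<\delta,
\]
so $\kappa'=1$ for $\delta'$ close to $\delta$. This proves the first part of \eqref{eq:main}.

The norm in \eqref{eq:op} is the largest eigenvalue of
\[
(I_n+Z_\eta Z_\eta^T/\lambda)^{-1}\big(bC_\eta+\Zh\Zh^T/(\lambda+a)\big).
\]
The same limits therefore give
\[
\gamma_+^{-1}\,\E\|\pp K_{\theta_+}\pp\|_2\le\frac{ep}{\delta-1}\kappa_0,\qquad\kappa_0=(6p)^{3/(2\delta-2)}.
\]
We have $\kappa_0\le\frac53\kappa$. This is clear if $\delta<\delta_*$. Otherwise $\log\kappa_0\le\frac38(\log^2(6p)/p)^{1/3}<\log\frac53$, because $p\ge13$. Since $\delta/(\delta-1)\le6/5$ and $p/\delta>2$,
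\[
\E\|\pp T_+^{-1}\pp\|_2\le1+2ep/\delta\le6p/\delta .
\]

Finally, \eqref{eq:F} follows from $\|\pp B\|_F^2=\tr B^T\pp B$. The lower bound in \eqref{eq:2} follows from $\E\|B^T\pp B\|_2\ge\|B^T(\E\pp)B\|_2$, and the upper bound from submultiplicativity.
\end{proof}

\begin{remark}[Tightness]
Take $\delta=\delta_*<p/2$. By Lemma~\ref{lem:exist}, the positive semidefinite matrix $T_+-T_-$ has trace $4\delta_*$, whereas $\tr\E\pi(Z)=p$ when $Z$ has full column rank. This holds for every mean and covariance for which both bounds are defined.

For relative accuracy, Proposition~\ref{prop:width} gives $T_+\preceq\kappa^2\omega T_-$. Suppose that $\rank\Zh\le p/2$ and that its constant $\Lambda$ stays bounded as $p\to\infty$. This is the case when $n\ge2p$ and the eigenvalues of $C$ follow a fixed power law. With $\delta=\delta_*$, the two sides of \eqref{eq:F} then agree up to a factor
\[
1+O\big(p^{-2/3}\log^{1/3}p\big),
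\]
uniformly in $B$ and in the size and orientation of $\Zh$. With $\delta=p/8$, the two sides of \eqref{eq:2} agree up to a constant factor.
\end{remark}

\begin{corollary}[Error bounds for a target rank]\label{cor:k}
In the setting of Theorem~\ref{thm:main}, let $K=C+\Zh\Zh^T/\theta_+$ and $k<p-2\delta$. Assume that $K_k=U_k^TKU_k$ is nonsingular, and put
\[
F=\underline U_k^TKU_kK_k^{-1},\qquad\tau=\tr\big(\underline U_k^TK\underline U_k-FK_kF^T\big).
\]
Then
\begin{align*}
\E\big[\|\pp A\|_F^2-\|\pp\underline A_k\|_F^2\big]&\le\|F\Sigma_k\|_F^2+\frac{\kappa\,\tau\,\|K_k^{-1/2}\Sigma_k\|_F^2}{p-k-2\delta},\\
\E\big[\|\pp A\|_2-\|\pp\underline A_k\|_2\big]&\le\|F\Sigma_k\|_2+\Big(\frac{6\kappa\,p\,\tau}{\delta(p-k-2\delta)}\Big)^{1/2}\|K_k^{-1/2}\Sigma_k\|_2 .
\end{align*}
\end{corollary}
\begin{proof}
The matrix $K-KU_kK_k^{-1}U_k^TK$ is positive semidefinite with trace $\tau$. So \eqref{eq:df} gives $\gamma_+\le\tau/(p-k-2\delta)$. With $B_1=K^{1/2}U_kK_k^{-1}\Sigma_k$, we have
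\[
U_k\Sigma_k=-\underline U_kF\Sigma_k+K^{1/2}B_1,\qquad B_1^TB_1=\Sigma_kK_k^{-1}\Sigma_k .
\]
The first left-hand side equals $\E\|\pp U_k\Sigma_k\|_F^2$. Bound it by \eqref{eq:F}, and apply \eqref{eq:ridge} with $S=(\kappa\gamma_+)^{-1/2}K^{1/2}$.

The second left-hand side is at most
\[
\E\|\pp U_k\Sigma_k\|_2\le\|F\Sigma_k\|_2+\|B_1\|_2\,\E\|\pp K^{1/2}\|_2 .
\]
Since $K\preceq\kappa\gamma_+T_+^{-1}$, the claim follows from \eqref{eq:main}.
\end{proof}

\begin{remark}
The first bound is the constant $a_k$ of \cite{DGSV}, with $C$ replaced by $K$ and $1/(p-k-1)$ replaced by $\kappa/(p-k-2\delta)$. The term \eqref{eq:old} is gone, and $U_k^TCU_k$ may be singular. For $\Zh=0$, this simplified bound has a worse constant than $a_k$. In that case the new information lies in \eqref{eq:F} and \eqref{eq:2}.
\end{remark}

\section{Application to the Randomized Singular Value Decomposition}\label{sec:rsvd}

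Let $A^{(q)}=(AA^T)^qA$ for an integer $q\ge0$, and define $\underline A_k^{(q)}$ in the same way from $\underline A_k$. Suppose that an approximation $\widetilde V\in\R^{m\times k}$ of $V_k$ is known. We use it as a warm start with weight $\mu>0$:
\[
Z=A^{(q)}\big(\mu[\widetilde V,0]+G\big),\qquad G\in\R^{m\times p}\text{ standard Gaussian}.
\]
This matrix has the law \eqref{eq:model}, with $K_\theta=A^{(q)}(I_m+\mu^2\widetilde V\widetilde V^T/\theta)A^{(q)T}$.

\begin{corollary}[Frobenius error bound with a warm start]
Let $\delta$ and $\kappa$ be as in Theorem~\ref{thm:main}, and assume $2k+2\delta<p\le\rank A$. Suppose that the smallest singular value $c$ of $V_k^T\widetilde V$ is positive. Put
\[
\varepsilon_1=\frac{\kappa}{p-2k-2\delta}\sum_{i>k}\sigma_i^{4q+2}\sum_{i\le k}\sigma_i^{-4q},
\]
\[
\varepsilon_2=\|\underline A_k^{(q)}\widetilde V(V_k^T\widetilde V)^{-1}\Sigma_k^{-2q}\|_F^2+\frac p{\mu^2c^2}\,\varepsilon_1 .
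\]
Then
\[
\E\big[\|\pp A\|_F^2-\|\pp\underline A_k\|_F^2\big]\le\frac{\varepsilon_1\varepsilon_2}{\varepsilon_1+\varepsilon_2}.
\]
\end{corollary}
\begin{proof}
Applying \eqref{eq:df} with $K''=\underline A_k^{(q)}\underline A_k^{(q)T}$ and $\rank K'\le2k$ gives $\kappa\gamma_+\|\Sigma_k^{-2q}\|_F^2\le\varepsilon_1$. Let $B=(V_k^T\widetilde V)^{-1}\Sigma_k^{-2q}$. For $t\in[0,1]$,
\[
U_k\Sigma_k=-t\,\underline A_k^{(q)}\widetilde VB+(1-t)A^{(q)}V_k\Sigma_k^{-2q}+t\,A^{(q)}\widetilde VB .
\]
Use \eqref{eq:F} and \eqref{eq:ridge} with $S=(\kappa\gamma_+)^{-1/2}[A^{(q)},\mu\theta_+^{-1/2}A^{(q)}\widetilde V]$. Since $\theta_+\le p$, we obtain
\[
\E\|\pp A_k\|_F^2\le(1-t)^2\varepsilon_1+t^2\varepsilon_2 .
\]
Minimizing over $t$ completes the proof.
\end{proof}

Here $\varepsilon_1$ has the form of the usual bound for a random start. As $\mu\to\infty$, $\varepsilon_2$ tends to the structural bound of \cite{HMT,DGSV} for the deterministic start $\widetilde V$. The combined bound is below both $\varepsilon_1$ and $\varepsilon_2$, and it decreases with $\mu$.

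\section{An illustration}\label{sec:ex}

The bounds can be evaluated by hand for $A=\diag(\sigma I_k,I_{n-k})$ with $\sigma>1$ and $n\ge2p$. Take $q=0$ and $\widetilde V=V_k$ in Section~\ref{sec:rsvd}, so that
\[
K_\theta=\diag\big(\sigma^2(1+\mu^2/\theta)I_k,\ I_{n-k}\big).
\]
Let $p\to\infty$ with $k=o(p)$, and put $\delta=\delta_*$ and $\varepsilon=(k+\delta_*)/p$. Lemma~\ref{lem:exist} gives $\theta_\pm=p(1+O(\varepsilon))$ and $(n-k)/(1+\gamma_\pm)=p(1+O(\varepsilon))$. Hence $\gamma_\pm=(1+O(\varepsilon))(n-p)/p$, and \eqref{eq:F} yields
\[
\E\|\pp A_k\|_F^2=(1+O(\varepsilon))\,\frac{k\sigma^2(n-p)}{n-p+\sigma^2(p+\mu^2)},
\]
uniformly in $n$, $\sigma$ and $\mu$. This error stays bounded as $\sigma\to\infty$ and vanishes as $\mu\to\infty$. For the same sketch, the term \eqref{eq:old} equals $e\mu\sigma^2\sqrt{nk}/(n-p)$, which diverges in both limits.

\section{Conclusions}\label{sec:conc}

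For a Gaussian sketch with any mean and covariance, the expected residual projection is governed by the effective covariance $C+\Zh\Zh^T/\theta$. Theorem~\ref{thm:main} makes this exact up to $O((p\log p)^{1/3})$ samples, and exact up to a constant factor and $O(\log p)$ samples. It gives upper and lower error bounds in both norms, and these bounds account for the benefit of a good mean. We do not know whether a shift independent of $p$ is enough to obtain $\kappa=1$.

\end{document}
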